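# Maximum b-matchings and median location: a classification of normed spaces and networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study maximum b-matching problems on finite subsets of a metric space, with distances as edge weights and an even sum of degree bounds. Tamir and Mitchell proved that in the plane the linear relaxation has an integer optimal solution, and that for trees and the rectilinear plane the problem is dual to median location. We determine all real normed spaces in which these statements hold for every instance. Integrality holds exactly when the space has dimension at most two or is isometric to $\ell_\infty^3$. In every other normed space it fails on six points. Duality holds exactly when the space is isometric to $\ell_\infty^n$ with $n\le 3$. For general $n$, the duality gap in $\ell_\infty^n$ is at most $\lfloor n/4\rfloor/2$ times the diameter of the point set, and this bound is attained. For networks, with points allowed inside edges, integrality holds for all choices of edge lengths if and only if the graph is planar. We obtain corresponding criteria for the core of the roommates game to be nonempty.

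*Keywords:* b-matchings; Median location; Normed spaces; Planar networks; Roommates games

## 1. Introduction

Let $V$ be a finite set of points (nodes) in a metric space $(X,d)$, and let $E$ be the edge set of the complete graph on $V$. Write $\delta(v)$ for the set of edges at $v$, and $x(E')$ for $\sum_{e\in E'}x_e$. Given positive integers $b_v$, $v\in V$, the *fractional b-matching problem* is

$$
\begin{aligned}
\text{Maximize}\quad&\sum_{uv\in E}d(u,v)\,x_{uv}\\
\text{s.t.}\quad&x(\delta(v))\le b_v\quad\forall v\in V,\qquad x\ge0.
\end{aligned}\tag{1}
$$

Its integer feasible solutions are the *b-matchings*. Its dual is

$$
\begin{aligned}
\text{Minimize}\quad&\sum_{v\in V}b_vz_v\\
\text{s.t.}\quad&z_u+z_v\ge d(u,v)\quad\forall uv\in E,\qquad z\ge0.
\end{aligned}\tag{2}
$$

Throughout, an *instance* is a pair $(V,b)$ for which $\sum_v b_v$ is even, and $D$ is the diameter of $V$. Let $\mu$ be the maximum weight of a b-matching, let $\mu^*$ be the common value of (1) and (2), and let

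$$\sigma=\inf_{m\in X}\sum_{v\in V} b_v\,d(v,m)$$

be the value of the weighted median problem. Since $z_v=d(v,m)$ is feasible for (2), we have $\mu\le\mu^*\le\sigma$. We say that $X$ has the *integrality property* if $\mu=\mu^*$ for every instance, and the *duality property* if $\mu=\sigma$ for every instance.

Tamir and Mitchell [12] established the duality property for trees and the rectilinear plane. They established the integrality property for normed planes and for geodesic distances in polygonal domains. They also showed that integrality fails in Euclidean and rectilinear 3-space. Fekete and Meijer [4] later proved that, for unit degrees, the worst ratio $\sigma/\mu$ is $2/\sqrt3$ in the Euclidean plane and $3/2$ in rectilinear 3-space. Bénéteau, Chalopin, Chepoi and Vaxès [1] studied the analogue of duality for unweighted graphs, under the name of the pairing property. Recently Carrus, Johnston, Pirahmad and Polyanskii [3] gave a direct proof of integrality for unit degrees in normed planes, and pointed to a closely related theorem of Serdyukov. To our knowledge, neither property has been established for a normed space of dimension greater than two, and the spaces having them have not been classified.

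In this paper we carry out the classification. Section 2.1 relates the integrality gap to odd cycles of tight dual constraints. In Section 2.2 we prove that in $\ell_\infty^n$, the space $\mathbb R^n$ with the maximum norm,

$$\sigma-\mu\le\lfloor n/4\rfloor\,D/2,$$

and that the bound is attained for every $n$. The rectilinear plane is isometric to $\ell_\infty^2$, so this contains the rectilinear theorem of [12] and extends it, with no gap, to $\ell_\infty^3$. The result is proved for products of trees and lines, and so it also covers the tree theorem for even degree sums.

In Section 2.3 we show that a network has the integrality property for all edge lengths if and only if its graph is planar. Sufficiency is essentially the geodesic theorem of [12]; the converse is what we add.

Section 2.4 contains our main result. *A real normed space has the integrality property if and only if it has dimension at most two or is isometric to $\ell_\infty^3$.* No smoothness or polyhedrality is assumed. It follows that $\ell_\infty^n$, $n\le3$, are the only normed spaces with the duality property. Section 3 applies these results to the roommates problem.

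## 2. Maximum b-matchings and median location

### 2.1. Odd cycles of tight edges

Let $z$ be feasible for (2). An edge $uv$ is *tight* if $z_u+z_v=d(u,v)$. Two odd cycles of tight edges are *separated* if they are node disjoint and no tight edge joins them. Let $\omega(X)$ be the supremum, over all finite $V\subseteq X$ and all feasible $z$, of the number of pairwise separated odd cycles.

Suppose that $z_w=0$ and that $uu'$ is a tight edge not containing $w$. Then

$$z_u+z_{u'}=d(u,u')\le d(u,w)+d(w,u')\le z_u+z_{u'},\tag{3}$$

so $wu$ and $wu'$ are tight. In particular, $z$ is positive on any two separated cycles.

The condition $\omega(X)\le1$ is the odd cycle condition of Fulkerson, Hoffman and McAndrew [5], imposed on the tight edges. It is also the mechanism behind the planar proofs in [12]. We need a quantitative version.

**Lemma 1.** (i) *Every instance satisfies $\mu^*-\mu\le\lfloor\omega(X)/2\rfloor\,D/2$. If $\omega(X)\le1$, then (1) has an integer optimal solution with at most $|V|$ positive components.*

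(ii) *If $P$ and $Q$ are separated odd cycles, then the instance on the nodes of $P$ and $Q$ with $b\equiv1$ has $\mu<\mu^*$.*

**Proof.** (i) Let $x$ be a basic optimal solution of (1), and let $z$ be optimal for (2). It is well known [9] that $x$ is half-integral and that its noninteger edges form node disjoint odd cycles, which we call *fractional*. Hence all degrees $x(\delta(v))$ are integers. Since $x$ is basic, the number of its positive components plus the number of unsaturated nodes is at most $|V|$. By complementary slackness, $x$ is supported on tight edges and $z$ vanishes at unsaturated nodes. Any vector $x$ supported on tight edges has weight $\sum_v z_v\,x(\delta(v))$.

To *open* a fractional cycle at a node $u$ by $t$, we alternately subtract and add $t$ along the cycle, subtracting on both edges at $u$. This lowers the degree of $u$ by $2t$ and preserves all other degrees. If $2t$ is odd, the edges of the cycle become integer.

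Suppose that a tight edge $uu'$ joins two fractional cycles. Open them at $u$ and $u'$ by the largest common $t$ that keeps $x$ nonnegative, and add $2t$ to $x_{uu'}$. Here $2t$ is odd. The degrees and the weight are unchanged. At least one component vanishes, so the support does not grow. Repeating this step leaves $k\le\omega(X)$ fractional cycles, which are pairwise separated.

If $k$ is odd, then $\sum_vx(\delta(v))=2x(E)$ is odd. Hence some node $w$ is unsaturated, and $z_w=0$. If $w$ lies on a fractional cycle, open that cycle at $w$ by $1/2$. Otherwise open any fractional cycle at a node $u$ by $1/2$ and add $1$ to $x_{uw}$; the edge $uw$ is tight by (3). In both cases the weight is unchanged. The support had size at most $|V|-1$ and gains at most one edge. This proves the assertion for $\omega(X)\le1$.

In general, group the remaining cycles into $\lfloor k/2\rfloor$ pairs $C,C'$. Choose $v\in C'$ with $z_v\le D/2$; every tight edge has such an endpoint. For an edge $uu'$ of $C$ we have $d(u,v)+d(u',v)\ge z_u+z_{u'}$, so we may assume $d(u,v)\ge z_u$. Open $C$ at $u$ and $C'$ at $v$ by $1/2$, and add $1$ to $x_{uv}$. The loss is $z_u+z_v-d(u,v)\le D/2$.

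(ii) Putting $1/2$ on the edges of $P$ and $Q$ shows that $\mu^*=\sum_v z_v$. Since $z>0$, a matching of this weight would be perfect and would use only tight edges. This is impossible, because $P$ is odd and no tight edge leaves it. □

Thus $X$ has the integrality property if and only if $\omega(X)\le1$.

### 2.2. The maximum norm b-matching problem

For a finite connected graph $H$ with positive edge lengths, let $A(H)$ be the set of all its points, including interior points of edges, with the shortest path distance. Given trees $T_1,\dots,T_s$, consider

$$X=A(T_1)\times\dots\times A(T_s)\times\mathbb R^t,\qquad d(u,v)=\max_i d_i(u_i,v_i),$$

where $d_i$ is the distance in the $i$th of the $s+t$ factors.

**Theorem 2.** *Let $r=\lfloor(2s+t)/4\rfloor$. Every instance in $X$ satisfies*

$$\sigma=\mu^*\quad\text{and}\quad\sigma-\mu\le rD/2 .$$

*If each $T_i$ has a node of degree at least three, then the bound is attained by an instance with $D>0$. If $2s+t\le3$, then $X$ has the duality property, and every instance has an optimal b-matching with at most $|V|$ positive components.*

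**Proof.** Let $z$ be feasible for (2). In the $i$th factor, the closed balls with centers $v_i$ and radii $z_v$ intersect pairwise. By the Helly property of subtrees and intervals, they share a point $m_i$. The point $m=(m_i)$ satisfies $d(v,m)\le z_v$ for all $v$. Taking $z$ optimal gives $\sigma=\mu^*$.

Now let $z$ be any feasible vector, and suppose that it has $k\ge2$ pairwise separated odd cycles. Then $z>0$ on these cycles. Say that an edge $uv$ of one of them *uses* factor $i$ if $d_i(u_i,v_i)=z_u+z_v$. Every such edge uses some factor.

Let

$$V_i=\{v: d_i(v_i,m_i)=z_v>0\},$$

and partition $V_i$ into classes according to the component that contains $v_i$ when $m_i$ is deleted from the factor. An edge that uses $i$ joins two different classes of $V_i$. Conversely, any two nodes in different classes form a tight edge.

Suppose that edges $uu'$ and $vv'$ of two different cycles both use $i$. The class of $u$ differs from that of $v$ or from that of $v'$, so a tight edge joins the cycles. This is a contradiction, and therefore different cycles use disjoint sets of factors. A line gives at most two classes, so each odd cycle uses a tree or at least two lines. Hence

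$$\omega(X)\le\max\{1,\;s+\lfloor t/2\rfloor\},$$

and the upper bound and the last assertion follow from Lemma 1.

For sharpness we may assume $r\ge1$. Choose $k=2r\le s+\lfloor t/2\rfloor$ disjoint blocks of factors, each consisting of one tree or two lines. Fix a base point whose tree coordinates are nodes of degree at least three and whose other coordinates are zero. Let $\varepsilon>0$ be smaller than all edge lengths.

For each block take three points that agree with the base point outside the block. In a tree block, they lie at distance $\varepsilon$ from the chosen node, on three different edges. In a block of two lines, they are $(\varepsilon,\varepsilon)$, $(-\varepsilon,\varepsilon)$ and $(0,-\varepsilon)$. Distances are $2\varepsilon$ within a triple and $\varepsilon$ between triples.

With $b\equiv1$, putting $1/2$ on the edges of all triples gives $\mu^*\ge3k\varepsilon$. A matching has at most $3k/2$ edges, and at most $k$ of them have length $2\varepsilon$. So $\mu\le5k\varepsilon/2$, and $\sigma-\mu\ge k\varepsilon/2=rD/2$. □

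**Remark 3.** The Helly argument is standard. Merging two cycles that use a common direction is a device of Serdyukov for the maximum traveling salesman problem; see [3, Theorem 10] for a planar argument of this kind.

A polyhedral norm whose unit ball has $f$ pairs of facets defines a subspace of $\ell_\infty^f$. For such a norm, Theorem 2 gives $\mu^*-\mu\le\lfloor f/4\rfloor D/2$.

### 2.3. Geodesic metrics and networks

We first give the planar theorem in a form that covers both normed planes and planar networks. The next lemma is a topological version of [12, Lemmas 11 and 17], and its proof is van Kampen's crossing parity argument [7]. A related obstruction for disk graphs appears in [2].

**Lemma 4.** *Let $k,l\ge3$ be odd, and let $p_1,\dots,p_k,q_1,\dots,q_l$ be distinct points of the 2-sphere. For each $i,j$ let $\gamma_{ij}$ be a path from $p_i$ to $q_j$. Call $\gamma_{ij}$ and $\gamma_{i'j'}$ opposite if $i'\equiv i\pm1\pmod k$ and $j'\equiv j\pm1\pmod l$. Then some two opposite paths meet.*

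**Proof.** Suppose not. Disjointness survives small perturbations, so we may assume that all the paths avoid some point and hence lie in the plane. After a homeomorphism of the plane, $p_i=(i,0)$ and $q_j=(j,1)$. After another perturbation, the paths are polygonal and in general position with respect to each other and to the segments $p_iq_j$.

Count the crossings between opposite paths. The total is zero. The four paths opposite to $\gamma_{ij}$ form a closed curve, and two closed polygonal curves in general position cross an even number of times. So replacing $\gamma_{ij}$ by the segment $p_iq_j$ preserves the parity of the total.

Replace all the paths, one at a time. For each cyclically consecutive pair $\{i,i'\}$ and each cyclically consecutive pair $\{j,j'\}$, exactly one of the two corresponding pairs of opposite segments crosses. The total is now $kl$, which is odd. This is a contradiction. □

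A *length space* is a metric space in which the distance between two points is the infimum of the lengths of the paths joining them.

**Theorem 5.** *A length space that admits a continuous injection into the 2-sphere has the integrality property.*

**Proof.** Suppose that $(p_1,\dots,p_k)$ and $(q_1,\dots,q_l)$ are separated odd cycles. Since $p_iq_j$ is not tight, there is a path $\gamma_{ij}$ from $p_i$ to $q_j$ of length less than $z_{p_i}+z_{q_j}$. By Lemma 4, two opposite paths $\gamma_{ij}$ and $\gamma_{i'j'}$ meet. Reconnecting them at a common point gives

$$d(p_i,p_{i'})+d(q_j,q_{j'})<z_{p_i}+z_{p_{i'}}+z_{q_j}+z_{q_{j'}}.$$

This contradicts the tightness of $p_ip_{i'}$ and $q_jq_{j'}$. Hence $\omega(X)\le1$. □

For networks, planarity is also necessary.

**Theorem 6.** *Let $H$ be a finite connected graph. The space $A(H)$ has the integrality property for every choice of positive edge lengths if and only if $H$ is planar. If $H$ is not planar, then for suitable lengths the property fails on at most ten points with $b\equiv1$.*

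**Proof.** Sufficiency follows from Theorem 5. If $H$ is not planar, then by Kuratowski's theorem [8] it contains a subdivision $K$ of $K_{3,3}$ or $K_5$. Give length $4$ to every edge outside $K$. The distances below are at most $3$, so they can be computed within $K$.

*Case I: $K$ is a subdivision of $K_{3,3}$.* Give each of its nine paths total length $1$. Let $V$ consist of the six branch nodes, and put $z\equiv1$. Distances are $2$ within a side and $1$ between the sides. The two sides are therefore separated triangles.

*Case II: $K$ is a subdivision of $K_5$.* Denote the branch nodes by $p_i$, $i\in\mathbb Z_5$. Give the path from $p_i$ to $p_{i+1}$ length $1$. Give the path from $p_{i-1}$ to $p_{i+1}$ length $2$, and let $q_i$ be its midpoint. For all $i$ and $j$,

$$d(p_i,p_{i+1})=1,\quad d(p_i,p_{i+2})=2,\quad d(q_i,q_{i+1})=3,\quad d(q_i,q_{i+2})=2,\quad d(p_i,q_j)\le2.$$

Put $z_{p_i}=1$ and $z_{q_i}=3/2$. Then $z$ is feasible, and the tight edges are exactly $p_ip_{i+2}$ and $q_iq_{i+1}$. They form two separated pentagons.

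In both cases Lemma 1(ii) applies. □

**Remark 7.** The link between $K_{3,3}$ and fractional matchings on six points is visible in [12, Example 7] and in the classification of six-point metrics by Sturmfels and Yu [11]. Interior points of edges are needed in Theorem 6, since $K_5$ has too few nodes to carry two disjoint cycles. The theorem does not decide the property for a nonplanar network with prescribed lengths.

### 2.4. Higher dimensions

Let $X$ be a real normed space of finite dimension $n$, with unit sphere $S$ and dual space $X^*$. In this section $x$ and $y$ denote vectors of $X$. For $x\in S$ let

$$N(x)=\{f\in X^*:\|f\|=f(x)=1\}.$$

The point $x$ is *smooth* if $N(x)$ consists of a single functional, its *normal* $x^*$. In that case the norm is differentiable at every positive multiple of $x$, with derivative $x^*$.

We use two standard facts [10, Theorems 25.5 and 25.6]. Smooth points are dense in $S$. Also, $N(x)$ is the closed convex hull of the set of limits of normals at smooth points tending to $x$. In particular, if $N(x)$ is a segment, then both of its endpoints are such limits. Note also that, for $x,y\in S$,

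$$\|x+y\|=2\iff N(x)\cap N(y)\ne\emptyset.\tag{4}$$

Our plan is to construct two tight triangles with a common node, and then to separate them by a small homothety.

**Lemma 8.** *Suppose that $x_1,x_2,y_1,y_2\in S$ are smooth and satisfy the following conditions.*

(i) *The numbers $\|x_1-x_2\|$ and $\|y_1-y_2\|$ are both less than $2$, and both greater than $\|x_i-y_j\|$ for all $i,j$.*

(ii) *The segments $[x_1^*,x_2^*]$ and $[y_1^*,y_2^*]$ are disjoint.*

*Then there are six points of $X$ and a feasible $z$ for which the points form two separated triangles.*

**Proof.** Define $\lambda,\kappa\in(0,1)$ by $\|x_1-x_2\|=2-2\lambda$ and $\|y_1-y_2\|=2-2\kappa$. For $i,j\in\{1,2\}$ put

$$p_0=0,\quad \alpha_0=1,\quad p_i=x_i/\lambda,\quad \alpha_i=1/\lambda-1,$$
$$q_0=0,\quad \beta_0=1,\quad q_j=y_j/\kappa,\quad \beta_j=1/\kappa-1.$$

Then $\|p_i-p_{i'}\|=\alpha_i+\alpha_{i'}$ and $\|q_j-q_{j'}\|=\beta_j+\beta_{j'}$ for distinct indices in $\{0,1,2\}$. By symmetry we may assume $\lambda\ge\kappa$. For $i,j\in\{1,2\}$, condition (i) gives

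$$\|p_i-q_j\|\le\frac{\|x_i-y_j\|}{\lambda}+\frac1\kappa-\frac1\lambda<\frac1\lambda+\frac1\kappa-2=\alpha_i+\beta_j.\tag{5}$$

By (ii), there are $a\in X$ and $c\in\mathbb R$ with $x_i^*(a)>c>y_j^*(a)$ for all $i,j\in\{1,2\}$. For small $t>0$ define

$$q_j(t)=ta+(1-tc)q_j,\qquad\beta_j(t)=(1-tc)\beta_j\qquad(j=0,1,2).$$

The three points $q_j(t)$ still form a tight triangle with respect to the values $\beta_j(t)$. We claim that, for all sufficiently small $t>0$,

$$\|p_i-q_j(t)\|<\alpha_i+\beta_j(t)\qquad\text{for all }i,j\in\{0,1,2\}.\tag{6}$$

For $i=j=0$ this is clear. For $i,j\in\{1,2\}$ it follows from (5) by continuity. In the remaining cases, differentiating the norm gives

$$
\begin{aligned}
\|p_i-q_0(t)\|-\alpha_i-\beta_0(t)&=t\,\bigl(c-x_i^*(a)\bigr)+o(t),\\
\|p_0-q_j(t)\|-\alpha_0-\beta_j(t)&=t\,\bigl(y_j^*(a)-c\bigr)+o(t).
\end{aligned}
$$

Both expressions are negative for small $t>0$, which proves (6).

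Let $z$ take the values $\alpha_i$ and $\beta_j(t)$. It remains to check that the six points are distinct. Suppose that a node $p$ of one triangle coincides with a node $q$ of the other, where $z_p\ge z_q$. For a neighbor $p'$ of $p$ in its triangle, we get $\|q-p'\|=z_p+z_{p'}\ge z_q+z_{p'}$, contrary to (6). □

**Lemma 9.** *If $n\ge3$ and $X$ is not isometric to $\ell_\infty^3$, then there are four vectors satisfying the hypotheses of Lemma 8.*

**Proof.** For a smooth $w\in S$, let $F(w)=\{x\in S:w^*(x)=1\}$, and let $\partial F(w)$ be the boundary of this set in $S$. Radial projection maps the hyperplane $\{w^*=1\}$ homeomorphically onto an open subset of $S$ and fixes $F(w)$. So $\partial F(w)$ is also the boundary of $F(w)$ in that hyperplane. Consequently, either $w\in\partial F(w)$, or $F(w)$ is an $(n-1)$-dimensional convex body with $w$ in its relative interior.

**Claim 1.** *For every $y\in\partial F(w)$ there are smooth points $y_k\to y$ and $\bar y_k\to y$ with $y_k^*=w^*\ne\bar y_k^*$.*

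**Proof.** Take $y_k=(1-1/k)y+w/k\in F(w)$. Every member of $N(y_k)$ belongs to $N(w)$, so $y_k$ is smooth with normal $w^*$. The open set $S\setminus F(w)$ has $y$ in its closure, and we take the smooth points $\bar y_k$ in this set. □

**Claim 2.** *There are $x\in S$ and smooth points $x_k\to x$ and $\bar x_k\to x$ with the following properties. The set $N(x)$ is a point or a segment. The normals $x_k^*,\bar x_k^*$ span a two-dimensional subspace $L_k$ of $X^*$. The subspaces $L_k$ converge to a two-dimensional subspace $L$ containing $N(x)$.*

**Proof.** Take any smooth $w$. If $w\in\partial F(w)$, put $x=w$. Otherwise let $x\in\partial F(w)$ be a point at which the convex body $F(w)$ has a unique supporting hyperplane within $\{w^*=1\}$. Such points exist, because the gauge of a convex body is differentiable on a dense set. Every $f\in N(x)$ attains its maximum over $F(w)$ at $x$. Hence the restrictions of these functionals to $\ker w^*$ span at most one dimension, and $N(x)$ spans at most two. Since $f(x)=1$ on $N(x)$, this set is a point or a segment.

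If $N(x)$ is a point, take the sequences from Claim 1. Their normals converge to $x^*$. If $N(x)$ is a segment, take sequences whose normals converge to its two endpoints.

In both cases, for large $k$, the normals $x_k^*$ and $\bar x_k^*$ are distinct, have norm one, and are positive at $x$. So they are linearly independent. By compactness we may pass to a subsequence along which their spans converge. The limit contains the limits of the normals, and hence $N(x)$. □

Fix these objects, and write $N(x)=[\varphi,\psi]$, where possibly $\varphi=\psi$. The normals at smooth points span $X^*$, since a vector annihilated by all of them has norm zero. As $n\ge3$, we can choose a smooth $w$ with $w^*\notin L$.

**Claim 3.** *Some $y\in\partial F(w)$ satisfies $|\varphi(y)|<1$ and $|\psi(y)|<1$.*

**Proof.** The only member of $N(w)$ lies outside $L$, so $|\varphi(w)|<1$ and $|\psi(w)|<1$. If $w\in\partial F(w)$, take $y=w$. Otherwise consider

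$$\Pi=\{v\in X:w^*(v)=1,\ |\varphi(v)|\le1,\ |\psi(v)|\le1\}\supseteq F(w).$$

If there is a point $v\in\Pi\setminus F(w)$, then the segment from $w$ to $v$ leaves $F(w)$ at a boundary point $y\ne v$. This point satisfies both strict inequalities.

Suppose instead that $\Pi=F(w)$. Then $\Pi$ is bounded, so $w^*,\varphi,\psi$ span $X^*$. Thus $n=3$ and these functionals form a basis. The unit ball contains $\Pi$ and $-\Pi$, and hence their convex hull, which is the parallelepiped

$$\{v:|w^*(v)|\le1,\ |\varphi(v)|\le1,\ |\psi(v)|\le1\}.$$

The unit ball is also contained in this parallelepiped. Therefore $X$ is isometric to $\ell_\infty^3$, contrary to the hypothesis. □

For this $y$ we have $|f(y)|<1$ for all $f\in N(x)$. By (4), $\|x+y\|<2$ and $\|x-y\|<2$. Take $y_k$ and $\bar y_k$ from Claim 1, and consider the two pairs

$$(x_k,-\bar x_k)\qquad\text{and}\qquad(y_k,-\bar y_k).$$

The distances within the pairs, $\|x_k+\bar x_k\|$ and $\|y_k+\bar y_k\|$, tend to $2$, and by (4) they are less than $2$. Each of the four distances between the pairs tends to $\|x+y\|$ or to $\|x-y\|$. So condition (i) of Lemma 8 holds for large $k$. It also holds if the second pair is replaced by its negative.

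For large $k$ we also have $w^*\notin L_k$. The segment $I=[x_k^*,-\bar x_k^*]$ lies in $L_k$ and does not contain $0$. The segment $J=[w^*,-\bar y_k^*]$ has an endpoint outside $L_k$, so it meets $L_k$ in at most one point. If both $J$ and $-J$ met $I$, then $I$ would contain this point and its negative, and hence $0$. Thus one of $J$ and $-J$ is disjoint from $I$. With the corresponding sign of the second pair, condition (ii) holds as well. □

We can now prove the main theorem.

**Theorem 10.** *A real normed space $X$, of finite or infinite dimension, has the integrality property if and only if $\dim X\le2$ or $X$ is isometric to $\ell_\infty^3$. In these spaces, every instance of (1) has an integer optimal solution with at most $|V|$ positive components. In every other normed space, $\mu<\mu^*$ for some six points with $b\equiv1$.*

**Proof.** The positive assertions follow from Theorems 2 and 5 and Lemma 1. For the remaining spaces of finite dimension, apply Lemmas 9, 8 and 1(ii). If $X$ has infinite dimension, apply them to a four-dimensional subspace. □

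The number six cannot be lowered, since two separated odd cycles have at least six nodes.

**Theorem 11.** *A real normed space has the duality property if and only if it is isometric to $\ell_\infty^n$ for some $n\le3$.*

**Proof.** Sufficiency is part of Theorem 2. Duality implies integrality, so by Theorem 10 it remains to exclude normed planes whose unit ball is not a parallelogram. This planar step is classical; compare Hanner [6].

Such a unit ball has three pairwise nonparallel extreme points. Take a nondegenerate triangle with sides parallel to them, and put $b\equiv2$ on its vertices. The vector $z$ that makes all three sides tight is feasible, so $\mu$ is at most the perimeter.

Let $m$ be an optimal median. Then $\sigma$ is the sum of $\|u-m\|+\|m-v\|$ over the three sides $uv$. Because the direction of $uv$ is extreme, this term equals $\|u-v\|$ only if $m$ lies on the segment $[u,v]$. No point lies on all three sides. Hence $\sigma$ exceeds the perimeter. □

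## 3. The roommates problem

An instance $(V,b)$ defines a cooperative game with side payments. The value $g(U)$ of a coalition $U\subseteq V$ is the maximum weight of a b-matching on $U$. The *core* consists of the vectors $y\in\mathbb R^V$ such that $\sum_{v\in V}y_v=g(V)$ and $\sum_{v\in U}y_v\ge g(U)$ for all $U\subseteq V$. Tamir and Mitchell [12, Theorem 23] proved that the core is nonempty whenever $\mu=\mu^*$. Our results show exactly how far this guarantee extends.

**Theorem 12.** (i) *In a real normed space $X$, the core is nonempty for every instance if and only if $\dim X\le2$ or $X$ is isometric to $\ell_\infty^3$. Otherwise, some game with six players and $b\equiv1$ has an empty core.*

(ii) *For a finite connected graph $H$, the core is nonempty for all positive edge lengths and all instances in $A(H)$ if and only if $H$ is planar.*

**Proof.** Sufficiency follows from Theorems 6 and 10 and the result just quoted. Conversely, let $b\equiv1$ and let $y$ be in the core. The constraints for coalitions of sizes one and two say that $y$ is feasible for (2). Thus $\mu^*\le\sum_vy_v=\mu$. The instances with $\mu<\mu^*$ supplied by Theorems 6 and 10 therefore have empty cores. □

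## References

[1] L. Bénéteau, J. Chalopin, V. Chepoi and Y. Vaxès, ABC(T)-graphs: an axiomatic characterization of the median procedure in graphs with connected and $G^2$-connected medians, arXiv:2206.03587.

[2] É. Bonnet, P. Giannopoulos, E.J. Kim, P. Rzążewski and F. Sikora, QPTAS and subexponential algorithm for maximum clique on disk graphs, arXiv:1712.05010.

[3] P. Carrus, G. Johnston, O. Pirahmad and A. Polyanskii, Max-sum matchings and intersecting homothets in the plane, arXiv:2612.49330.

[4] S.P. Fekete and H. Meijer, On minimum stars and maximum matchings, *Discrete and Computational Geometry* 23 (2000) 389–407.

[5] D.R. Fulkerson, A.J. Hoffman and M.H. McAndrew, Some properties of graphs with multiple edges, *Canadian Journal of Mathematics* 17 (1965) 166–177.

[6] O. Hanner, Intersections of translates of convex bodies, *Mathematica Scandinavica* 4 (1956) 65–87.

[7] E.R. van Kampen, Komplexe in euklidischen Räumen, *Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg* 9 (1933) 72–78.

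[8] C. Kuratowski, Sur le problème des courbes gauches en topologie, *Fundamenta Mathematicae* 15 (1930) 271–283.

[9] W.R. Pulleyblank, Faces of matching polyhedra, Ph.D. Thesis, University of Waterloo, 1973.

[10] R.T. Rockafellar, *Convex Analysis* (Princeton University Press, Princeton, NJ, 1970).

[11] B. Sturmfels and J. Yu, Classification of six-point metrics, *Electronic Journal of Combinatorics* 11 (2004) R44.

[12] A. Tamir and J.S.B. Mitchell, A maximum b-matching problem arising from median location models with applications to the roommates problem, *Mathematical Programming* 80 (1998) 171–194.
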